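\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{\mathbf{co}}
\setlist[enumerate]{label=\emph{(\roman*)}}

\title{\bf Topping Up and the Scope for Redistribution\\ with Multidimensional Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper asks when in-kind transfers can improve on a competitive market. Kang and Watt (2026) answer this question for one good and a one-dimensional taste. We allow many goods, any subset of which can be topped up, and any compact family of strictly concave quasilinear preferences. Intervention is beneficial if the average welfare weight on some upper set of consumption bundles exceeds the cost of public funds. We show that the converse holds for every type distribution, among mechanisms that may use lotteries, if and only if consumers' gains from linear subsidies satisfy a pairwise inequality. The inequality yields sharp bounds on welfare weights under bounded curvature and under CES preferences. For one good and a two-parameter family of preferences, we also give an exact intervention test, again allowing lotteries, that needs no such inequality. Finally, for deterministic mechanisms, the Kang--Watt test extends to income effects under single crossing and concave utility of income.
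\\[1ex]
\emph{JEL classification}: D47, D82, H21, H42\\
\emph{Keywords}: in-kind transfers, topping up, multidimensional screening, ordeals
\end{abstract}

\section{Introduction}

Transfer programs often cover several goods, and their recipients differ in several ways. A household may receive food benefits that it can supplement together with an apartment that it cannot. Two households that buy the same amount of childcare may respond very differently to its price. A government deciding whether to intervene must therefore consider both what people buy and how readily they would buy something else.

Kang and Watt (2026) settle this decision when there is one good and utility is $\theta v(q)-t$ with a scalar type $\theta$. Let $\omega(\theta)$ be the welfare weight of type $\theta$ and $\alpha$ the cost of public funds. Their Theorem~1 states that laissez-faire can be improved if and only if
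\begin{equation}\label{eq:KW}
\begin{cases}
\max_{\hat\theta}\E[\omega(\theta)\mid\theta\ge\hat\theta]>\alpha,&\text{if recipients can top up privately},\\
\max_{\hat\theta}\omega(\hat\theta)>\alpha,&\text{if they cannot}.
\end{cases}
\end{equation}
In their model, a consumer's purchase at the market price determines his entire demand curve, and demand curves never cross. This paper drops both properties. We ask what replaces \eqref{eq:KW}, exactly when the replacement is valid, and what decides intervention when it is not.

Our first main result covers any number of goods, any subset of goods that can be topped up, and any compact family of strictly concave quasilinear preferences. Call a set of bundles an \emph{upper set} if topping up never leads out of it. The \emph{upper-set test} recommends intervention when the consumers whose laissez-faire bundles lie in some upper set have average weight above $\alpha$. A recommendation to intervene is always correct. A recommendation not to intervene can be wrong, because the planner may profit from distorting the consumption of needy consumers who adjust easily. Allowing for lotteries, we show that the test is correct for every type distribution \emph{if and only if}
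\[
G(\tau\sigma,\theta)\le\tau\,G(\sigma,\theta'),\qquad \tau=1-\alpha/\omega(\theta),
\]
whenever $\omega(\theta)>\alpha>\omega(\theta')$ and type $\theta'$ can reach his own bundle by topping up that of $\theta$. Here $G(\sigma,\theta)$ is the gain from a vector $\sigma$ of per-unit subsidies, which is nonnegative on the goods that can be topped up.

This inequality is easy to check in standard families. It always holds for utility $\sum_i\theta_iv_i(q_i)$, whose one-good case gives \eqref{eq:KW}. If the curvature of utility varies by at most a factor of two, it holds for all weights up to $2\alpha$. With CES preferences and topping up of all goods, it holds for all weights when the goods are substitutes, and up to an explicit bound when they are complements. Neither bound can be raised.

Our second main result decides intervention whether or not the inequality holds. It applies to one good with utility $av(q)+bq-t$, where $(a,b,\omega)$ has any compactly supported joint distribution and demand is interior. This family includes the Kang--Watt model as well as linear demand curves with heterogeneous intercepts and slopes. Allowing for lotteries, we give a necessary and sufficient condition for intervention in each regime. Without topping up, it is the sign of a single integral, taken over intervals of demand and a threshold. With topping up, the same integrals must be combined by repeated concavification.

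Finally, we allow income effects, assuming deterministic mechanisms and concave utility of income. The upper-set test is then correct for all distributions exactly when it is correct for distributions on two types. In particular, \eqref{eq:KW} remains valid under strict single crossing and strictly increasing demand.

\subsection{Related Literature}

The closest paper is Kang and Watt (2026); the second line of \eqref{eq:KW} first appeared in Kang and Watt (2024). We use their formulation of the planner's problem, and part \emph{(i)} of our Theorem~\ref{thm:main} adapts their small-subsidy argument. With topping up, their converse rests on a one-dimensional envelope formula, which is unavailable here. We instead compare types in pairs. The step from pairs to populations (Lemma~\ref{lem:agg}) is in the spirit of Strassen's (1965) coupling theorem, although we prove it directly.

The use of in-kind transfers and ordeals for targeting goes back to Nichols and Zeckhauser (1982), and Blomquist and Christiansen (1998) compare topping up with opting out. Saez (2002) shows how taste heterogeneity can justify intervention in goods markets, while Stiglitz (1982) studies randomization as a screening device. In income taxation, Sturm Becko and Sztutman use second-order conditions to show that heterogeneous elasticities can overturn first-order tests of optimality. A similar force is behind the failures of the upper-set test. Our conditions concern a different policy problem and cover reforms of every size.

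Our second result borrows two ideas. Among consumers with the same demand, the problem becomes one of allocating money through an ordeal, as studied by Dworczak (2022). Across demand levels, incentive constraints run in one direction only, as in the FedEx problem of Fiat, Goldner, Karlin, and Koutsoupias (2016). Recursive concavification is their idea; see also Devanur and Weinberg (2017). Our contribution there is to show that the intervention decision reduces exactly to a problem of this kind.

\subsection{Organization}

Section~\ref{sec:framework} sets out the model. Section~\ref{sec:main} studies the upper-set test, Section~\ref{sec:two} the two-parameter family, and Section~\ref{sec:income} income effects. Section~\ref{sec:conclusion} concludes, and the appendices contain all proofs.

\section{Framework}\label{sec:framework}

\subsection{Setup}

There are $n$ goods, sold competitively at marginal costs $c\in\R^n_{++}$. The consumption set $X$ is a product of intervals, each of the form $[0,A_i]$ or $[0,\infty)$. Types lie in a compact metric space $\Theta$ and are distributed according to a Borel probability measure $F$, which need not have a density or full support.

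Type $\theta$ obtains $u(q,\theta)-t$ from bundle $q$ and payment $t$. The function $u$ is continuous, and strictly concave in $q$. If $X$ is unbounded, we assume that $u(q,\theta)-c\cdot q\to-\infty$ as $|q|\to\infty$, uniformly in $\theta$.

\paragraph{Laissez-faire benchmark.} Let $x(\theta)$ maximize $u(q,\theta)-c\cdot q$, with value $U^{\rm LF}(\theta)$. The map $x$ is continuous, and we assume $x(\theta)\neq0$ for all $\theta$. The deadweight loss from consuming $q$ is
\[
L(q,\theta):=U^{\rm LF}(\theta)-u(q,\theta)+c\cdot q\ge0,
\]
and the gain from per-unit subsidies $\sigma\in\R^n$ is
\[
G(\sigma,\theta):=\sup_{q\in X}\,[\sigma\cdot q-L(q,\theta)]\in(-\infty,+\infty].
\]

\subsection{Social Planner's Problem}

The goods in a set $I\subseteq\{1,\dots,n\}$ can be topped up. Let
\[
K:=\{k\in\R^n_+:k_i=0\text{ for }i\notin I\},\qquad K^*:=\{\sigma\in\R^n:\sigma_i\ge0\text{ for }i\in I\}.
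\]
A consumer who receives $z$ and then tops up optimally incurs the loss
\[
\ell(z,\theta):=\min\{L(q,\theta):q\in X,\ q-z\in K\}.
\]

A \emph{mechanism} assigns to each type, in a Borel way, a lottery over total consumption with finite mean and an expected total payment $t(\theta)$. Writing $\E_\theta$ for expectation under this lottery, define the subsidy, deadweight loss, and utility gain of type $\theta$ by
\[
s(\theta):=c\cdot\E_\theta q-t(\theta),\qquad \Lambda(\theta):=\E_\theta L(q,\theta),\qquad \Delta(\theta):=s(\theta)-\Lambda(\theta).
\]
Consumers top up after the lottery is drawn. The mechanism is \emph{feasible} if $s$ is integrable and, for all $\theta,\theta'\in\Theta$,
\begin{align}
\Delta(\theta')&\ge s(\theta)-\E_\theta\,\ell(q,\theta'),\tag{IC}\label{IC}\\
\Delta(\theta)&\ge0,\tag{IR}\label{IR}\\
t(\theta)&\ge0.\tag{LS}\label{LS}
\end{align}
The last constraint excludes cash transfers. For deterministic mechanisms in the Kang--Watt model, these constraints are equivalent to theirs (Appendix~\ref{app:prelim}).

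The planner places a continuous weight $\omega:\Theta\to\R_+$ on consumer surplus and a weight $\alpha>0$ on her net revenue. Her gain over laissez-faire is $\int w\dd F$, where
\begin{equation}\label{eq:w}
w:=\omega\Delta-\alpha s=(\omega-\alpha)\Delta-\alpha\Lambda=(\omega-\alpha)s-\omega\Lambda.
\end{equation}
A mechanism is \emph{improving} if it is feasible and $\int w\dd F>0$.

\section{The Upper-Set Test}\label{sec:main}

\subsection{When Is the Test Exact?}

An \emph{upper set} is a closed set $B\subseteq\R^n$ with $B+K\subseteq B$. Define
\[
T(F):=\sup\big\{\E[\omega(\theta)\mid x(\theta)\in B]:B\text{ is an upper set and }F(x^{-1}(B))>0\big\}.
\]
We call the upper-set test \emph{exact} if, for every distribution $F$ on $\Theta$, an improving mechanism exists if and only if $T(F)>\alpha$.

An ordered pair $(\theta,\theta')$ is \emph{conflicting} if
\[
x(\theta')-x(\theta)\in K\qquad\text{and}\qquad\omega(\theta)>\alpha>\omega(\theta').
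\]
The planner would like to subsidize the first type and not the second, but the second can take the first's laissez-faire bundle at no loss. When $\omega(\theta)>\alpha$, let $\tau(\theta):=1-\alpha/\omega(\theta)\in(0,1)$. Our \emph{no-separation} condition is
\begin{equation}\label{NS}
G(\tau(\theta)\sigma,\theta)\le\tau(\theta)\,G(\sigma,\theta')\quad\text{for all conflicting }(\theta,\theta')\text{ and all }\sigma\in K^*.\tag{NS}
\end{equation}

\begin{theorem}\label{thm:main}
The upper-set test is exact if and only if \eqref{NS} holds. More precisely:
\begin{enumerate}
\item If $T(F)>\alpha$, there is a deterministic improving mechanism.
\item If $T(F)\le\alpha$ and \eqref{NS} holds, there is no improving mechanism, deterministic or random.
\item If \eqref{NS} fails, there is a distribution $F$ on two types for which $T(F)\le\alpha$ and an improving mechanism exists. The mechanism can be taken to be deterministic if all goods can be topped up and $u$ is nondecreasing in $q$.
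\end{enumerate}
\end{theorem}

To see where \eqref{NS} comes from, note from \eqref{eq:w} that a subsidy to type $\theta$ is worthwhile as long as less than a fraction $\tau(\theta)$ of it is lost to distortion. By tying the subsidy to a bundle $z$, the planner can pay up to $\ell(z,\theta')$ without attracting $\theta'$. Separating the two types is therefore profitable if $L(z,\theta)<\tau(\theta)\ell(z,\theta')$ for some $z$. By convex duality, \eqref{NS} says that there is no such $z$. Part \emph{(ii)} shows that this check on pairs rules out every mechanism in every population with $T(F)\le\alpha$.

The failure in part \emph{(iii)} does not depend on the support being small. If $F_0$ is any distribution with $T(F_0)\le\alpha$, the mixture $(1-\eps)F+\eps F_0$ also has $T\le\alpha$, and the same mechanism is improving for small $\eps$.

\subsection{Which Preferences Make the Test Exact?}

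In two cases, welfare weights need not be restricted at all.

\begin{corollary}\label{cor:sep}
The upper-set test is exact for all $\omega$ and $\alpha$ in each of the following cases:
\begin{enumerate}
\item no good can be topped up, and $x$ is one-to-one;
\item $I$ is arbitrary, $X$ is compact, $\Theta\subset\R^n_{++}$, laissez-faire bundles are interior, and $u(q,\theta)=\sum_i\theta_iv_i(q_i)$ with each $v_i$ continuously differentiable, increasing, and strictly concave.
\end{enumerate}
\end{corollary}

In the first case, $T(F)$ is the maximum of $\omega$ on the support of $F$. In the second case with one good and topping up, upper sets are half-lines and $T(F)$ is the supremum of the upper-tail averages of $\omega$. Corollary~\ref{cor:sep} thus contains both lines of \eqref{eq:KW}.

The next corollary requires neither separability nor any ordering of types.

\begin{corollary}\label{cor:curv}
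Let $I$ be arbitrary. Suppose that laissez-faire bundles are interior and that $u$ is twice continuously differentiable in $q$, with all eigenvalues of $-D^2_qu$ in $[h,H]\subset\R_{++}$. The upper-set test is exact if
\[
(H-h)\max\omega\le H\alpha.
\]
For any value of $\max\omega$ that violates this bound, the test is not exact in some such environment.
\end{corollary}

Interactions between goods can also matter when all consumers have the same elasticity parameters. Consider CES preferences on $X=\R^n_+$, with $n\ge2$ and $\Theta\subset\R^n_{++}$:
\begin{equation}\label{eq:CES}
u(q,\theta)=\Big(\sum\nolimits_i\theta_iq_i^{\rho}\Big)^{\beta/\rho},\qquad\rho,\beta\in(0,1).
\end{equation}
The elasticity of substitution is $\xi:=1/(1-\rho)$, and the price elasticity of the composite good is $\eta:=1/(1-\beta)$. The goods are substitutes if $\xi\ge\eta$ and complements if $\xi<\eta$.

\begin{corollary}\label{cor:CES}
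Suppose that preferences are given by \eqref{eq:CES} and all goods can be topped up. The upper-set test is exact if
\[
(\eta-\xi)\max\omega\le\eta\alpha,
\]
and hence for all weights when the goods are substitutes. For any value of $\max\omega$ that violates this bound, the test is not exact for some $\Theta$ and $\omega$.
\end{corollary}

With complements, a consumer who buys more of the other goods has a less elastic demand for the first. A planner with a strong enough redistributive motive can then deter him by oversupplying the first good.

\section{Screening on Price Sensitivity}\label{sec:two}

We now turn to a family in which intervention can be decided for each distribution, even when \eqref{NS} fails.

\begin{assumption}[two-parameter preferences]\label{ass:two}
There is one good, $X=[0,A]$, and $u(q,\theta)=a(\theta)v(q)+b(\theta)q$. The functions $a>0$ and $b$ are continuous, $v$ is continuously differentiable and strictly concave, and $0<x(\theta)<A$ for all $\theta$.
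\end{assumption}

Preferences in this family are determined by demand $x(\theta)$ and by
\[
\kappa(\theta):=L(A,\theta)>0,
\]
the loss from consuming the largest quantity. Among consumers with the same demand, those with lower $\kappa$ are more sensitive to price. In the Kang--Watt model, $b=0$ and $\kappa$ is a function of $x$. Here the two can vary independently.

\subsection{Characterization of the Intervention Decision}

Imagine paying $y\ge0$ to anyone who agrees to buy $A$ at cost. Type $\theta$ agrees if $\kappa(\theta)<y$, so the planner's gain from him is
\[
r(y,\theta):=\big[\omega(\theta)(y-\kappa(\theta))-\alpha y\big]\one\{\kappa(\theta)<y\}.
\]
For a Borel set $J$ of demand levels, let $R_J(y):=\int r(y,\theta)\one\{x(\theta)\in J\}\dd F(\theta)$. Given \emph{cutoffs} $0\le z_1<\dots<z_{m+1}=A$ with $m\ge1$, define
\begin{equation}\label{eq:rec}
V_{m+1}:=0,\qquad V_j:=\co\big(R_{[z_j,z_{j+1})}+V_{j+1}\big)\quad\text{for }j=m,\dots,1,
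\end{equation}
where $\co$ denotes the least concave majorant on $[0,\infty)$. These functions are finite because $|r(y,\theta)|\le(\alpha+\max\omega)y$.

\begin{theorem}\label{thm:two}
Under Assumption~\ref{ass:two}, for every $F$, $\omega$, and $\alpha$, an improving (possibly random) mechanism exists if and only if:
\begin{enumerate}
\item without topping up, $R_J(y)>0$ for some closed interval $J$ and some $y\ge0$;
\item with topping up, $V_1(y)>0$ for some choice of cutoffs and some $y\ge0$.
\end{enumerate}
\end{theorem}

The reason is that one distortion is best against all potential imitators at once. Per unit of loss imposed on the intended recipient, a small probability of the quantity $A$ imposes the largest loss on every type who could otherwise take his bundle at no loss. The planner therefore needs to consider only how large that probability should be.

\subsection{Discussion}

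The condition without topping up can be written as
\[
\E\big[\omega(\theta)\,(1-\kappa(\theta)/y)\ \big|\ x(\theta)\in J,\ \kappa(\theta)<y\big]>\alpha.
\]
As $y\to\infty$, the left side tends to the average weight of consumers with demand in $J$. A finite $y$ selects the price-sensitive among them and discounts each weight by the share of the transfer that is wasted.

With topping up, the concavification in \eqref{eq:rec} cannot be omitted. Let $\alpha=1$ and take three types. Two have the same low demand, with $(\kappa,\omega)=(1,1.4)$ and $(6,0)$ and masses $0.5$ and $0.4$. The third has higher demand, with $(\kappa,\omega)=(3,0)$ and mass $0.1$. Then $T(F)=0.7$, and
\[
10R_{\rm low}(y)=(2y-7)\one\{y>1\}-4y\one\{y>6\},\qquad 10R_{\rm high}(y)=-y\one\{y>3\}.
\]
Neither $R_{\rm high}$ nor $R_{\rm low}+R_{\rm high}$ is ever positive. However, $10\co R_{\rm high}(y)=-(y-3)_+$, so $(R_{\rm low}+\co R_{\rm high})(6)=0.2$ and the planner should intervene. She offers a distorted option at the low quantity, and draws the third type away from it with a smaller, less distorted subsidy at the high quantity.

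\section{Income Effects}\label{sec:income}

We now drop quasilinearity and restrict attention to deterministic mechanisms.

\begin{assumption}[income effects]\label{ass:income}
The set $X$ is compact. Utility $U(q,t,\theta)$ is continuous on $X\times\R\times\Theta$, and is differentiable and strictly decreasing in $t$. The value of a cash grant $s$,
\[
\bar U(s,\theta):=\max_{q\in X}U(q,c\cdot q-s,\theta),
\]
is concave in $s$. At $s=0$ the maximizer $x(\theta)$ is unique and nonzero, and $\omega(\theta):=-U_t(x(\theta),c\cdot x(\theta),\theta)$ is continuous.
\end{assumption}

The planner maximizes $\int[U+\alpha(t-c\cdot q)]\dd F$. Feasibility requires that payments be nonnegative and that each type weakly prefer his assignment both to laissez-faire and to every $(q(\theta)+k,t(\theta)+c\cdot k)$ with $\theta\in\Theta$, $k\in K$, and $q(\theta)+k\in X$. The statistic $T(F)$, exactness, and conflicting pairs are defined as before. With one good and $\Theta\subset\R$, \emph{strict single crossing} means that, for $\theta'>\theta$ and $q>\tilde q$,
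\[
U(q,t,\theta)\ge U(\tilde q,\tilde t,\theta)\implies U(q,t,\theta')>U(\tilde q,\tilde t,\theta').
\]

\begin{theorem}\label{thm:income}
Under Assumption~\ref{ass:income}, among deterministic mechanisms:
\begin{enumerate}
\item If $T(F)>\alpha$, there is an improving mechanism.
\item The upper-set test is exact if and only if no distribution on two types with $T(F)\le\alpha$ admits an improving mechanism.
\item The test is exact if no good can be topped up and $x$ is one-to-one. It is also exact with one good and topping up if $\Theta\subset\R$, strict single crossing holds, and $x$ is strictly increasing.
\end{enumerate}
\end{theorem}

Under these assumptions, \eqref{eq:KW} holds unchanged, with $\omega$ read as the marginal social value of income at the laissez-faire allocation.

\section{Concluding Remarks}\label{sec:conclusion}

The statistics of Kang and Watt require only the joint distribution of welfare weights and market purchases. Under quasilinearity, Theorem~\ref{thm:main} identifies exactly the environments in which their many-good counterpart always gives the right answer. Outside those environments the planner may gain by screening on price sensitivity, and Theorem~\ref{thm:two} determines when she does in a two-parameter family.

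All of our results concern the decision to intervene. We do not extend Kang and Watt's description of the optimal mechanism to multidimensional types. We also leave open the analogue of Theorem~\ref{thm:two} for several goods, or for a planner who cannot use lotteries.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Blomquist, S., and V. Christiansen (1998): ``Topping Up or Opting Out? The Optimal Design of Public Provision Schemes,'' \emph{International Economic Review}, 39.
\item Devanur, N. R., and S. M. Weinberg (2017): ``The Optimal Mechanism for Selling to a Budget Constrained Buyer: The General Case,'' \emph{ACM Conference on Economics and Computation}.
\item Dworczak, P. (2022): ``Equity-Efficiency Trade-off in Quasi-linear Environments,'' working paper.
\item Fiat, A., K. Goldner, A. R. Karlin, and E. Koutsoupias (2016): ``The FedEx Problem,'' \emph{ACM Conference on Economics and Computation}.
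\item Kang, Z. Y., and M. Watt (2024): ``Optimal In-Kind Redistribution,'' arXiv:2409.06112.
\item Kang, Z. Y., and M. Watt (2026): ``Topping Up and Optimal Redistribution,'' arXiv:2606.28919.
\item Nichols, A. L., and R. J. Zeckhauser (1982): ``Targeting Transfers through Restrictions on Recipients,'' \emph{American Economic Review}, 72.
\item Saez, E. (2002): ``The Desirability of Commodity Taxation under Non-linear Income Taxation and Heterogeneous Tastes,'' \emph{Journal of Public Economics}, 83.
\item Stiglitz, J. E. (1982): ``Self-Selection and Pareto Efficient Taxation,'' \emph{Journal of Public Economics}, 17.
\item Strassen, V. (1965): ``The Existence of Probability Measures with Given Marginals,'' \emph{Annals of Mathematical Statistics}, 36.
\item Sturm Becko, J., and A. Sztutman (n.d.): ``Efficiency Criteria, Income Taxation, and Heterogeneous Elasticities,'' manuscript.
\end{list}

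\appendix

\section{Proofs of Main Results}

\subsection{Preliminary Analysis}\label{app:prelim}

\paragraph{Menus.} An \emph{offer} is a lottery over bundles, sold at its expected cost less a subsidy $s$. Its value to type $\theta$ is $s-\E\,\ell(z,\theta)$. Declining all offers has value zero and subsidy zero. Every menu below is continuously parametrized by a compact set, so an optimal choice can be selected in a Borel way. We break ties toward the smallest subsidy.

The resulting total consumption and payments satisfy \eqref{IR}. They satisfy \eqref{IC} because $\ell(q,\theta')\ge\ell(z,\theta')$ whenever $q-z\in K$, so copying another type's total consumption is no better than copying his choice from the menu. They satisfy \eqref{LS} if every offer has a nonnegative price.

\paragraph{The Kang--Watt constraints.} Consider deterministic mechanisms in their model. Without topping up, $\ell=L$ and our constraints are theirs. With topping up, they replace \eqref{IC} by ordinary incentive compatibility together with $q(\theta)\ge x(\theta)$. Our \eqref{IC} implies the former because $\ell\le L$, and the latter on taking $\theta'=\theta$.

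Conversely, their constraints make $\Delta$ nondecreasing, by the envelope formula. If $q(\theta)\ge x(\theta')$, then \eqref{IC} is the ordinary constraint. Otherwise $q(\theta)=x(\theta'')$ for some $\theta''\in[\theta,\theta')$, and so $\Delta(\theta')\ge\Delta(\theta'')\ge s(\theta)$.

\medskip
We next prove two lemmas. The first passes from pairs of types to populations and does not use quasilinearity.

\begin{lemma}\label{lem:agg}
Suppose $T(F)\le\alpha$. Let $w$ be an integrable Borel function with $w\le0$ on $\{\omega\le\alpha\}$ and
\begin{equation}\label{eq:pair}
\frac{w(\theta)}{\omega(\theta)-\alpha}\le\frac{w(\theta')}{\omega(\theta')-\alpha}\qquad\text{for every conflicting pair }(\theta,\theta').
\end{equation}
Then $\int w\dd F\le0$.
\end{lemma}

\begin{proof}
Let $P:=\{\omega>\alpha\}$ and $N:=\{\omega<\alpha\}$, and let $g:=w/(\omega-\alpha)$ on $P\cup N$. Note that $g\ge0$ on $N$. Fix $y>0$ and a compact set $C\subseteq P\cap\{g>y\}$. The set $B:=x(C)+K$ is an upper set, so $\int_{\{x\in B\}}(\omega-\alpha)\dd F\le0$. Every $\theta'\in N$ with $x(\theta')\in B$ forms a conflicting pair with some $\theta\in C$, and therefore has $g(\theta')>y$. Hence
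\[
\int_C(\omega-\alpha)\dd F\le\int_{N\cap\{x\in B\}}(\alpha-\omega)\dd F\le\int_{N\cap\{g>y\}}(\alpha-\omega)\dd F.
\]
By inner regularity of $F$, the outer inequality also holds with $P\cap\{g>y\}$ in place of $C$. Integrating over $y>0$ gives
\[
\int_Pw\dd F\le\int_P(\omega-\alpha)g_+\dd F\le\int_N(\alpha-\omega)g\dd F=-\int_Nw\dd F.
\]
Since $w\le0$ on $\{\omega=\alpha\}$, the lemma follows.
\end{proof}

The second lemma restates \eqref{NS} in terms of deadweight losses.

\begin{lemma}\label{lem:dual}
For any $\theta,\theta'\in\Theta$ and $\tau>0$, we have $G(\tau\sigma,\theta)\le\tau G(\sigma,\theta')$ for all $\sigma\in K^*$ if and only if
\begin{equation}\label{eq:primal}
\tau\,\ell(z,\theta')\le L(z,\theta)\qquad\text{for all }z\in X.
\end{equation}
\end{lemma}

\begin{proof}
Extend $\ell(\cdot,\theta')$ to $\R^n$ by its defining formula, with $\min\emptyset=+\infty$. The extension is convex and proper. It is lower semicontinuous because each sublevel set is the sum of a compact set and $-K$. Its conjugate is
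\[
\sup_{q\in X,\,k\in K}[\sigma\cdot(q-k)-L(q,\theta')],
\]
which equals $G(\sigma,\theta')$ for $\sigma\in K^*$ and $+\infty$ otherwise. A proper, lower semicontinuous convex function equals its biconjugate, so
\[
\ell(z,\theta')=\sup_{\sigma\in K^*}[\sigma\cdot z-G(\sigma,\theta')].
\]
Thus \eqref{eq:primal} says that $\tau\sigma\cdot z-L(z,\theta)\le\tau G(\sigma,\theta')$ for all $z\in X$ and $\sigma\in K^*$. Taking the supremum over $z$ gives the equivalence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (i).} Choose an upper set $B$ with $\int_{\{x\in B\}}(\omega-\alpha)\dd F>0$. Offer every bundle in $B\cap x(\Theta)$ with subsidy $\eps$, where $0<\eps\le\min_\theta c\cdot x(\theta)$. All prices are nonnegative.

A type with $x(\theta)\in B$ consumes $x(\theta)$ and collects the subsidy, so $w(\theta)=\eps(\omega(\theta)-\alpha)$. Now let $x(\theta)\notin B$. If this type accepts an offer, his total consumption lies in $B$, so his loss is at least $\min_{q\in B\cap X}L(q,\theta)>0$. He therefore declines once $\eps$ is small. Since $0\le\Delta\le s\le\eps$, the ratio $w/\eps$ is uniformly bounded. By dominated convergence,
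\[
\lim_{\eps\to0}\frac1\eps\int w\dd F=\int_{\{x\in B\}}(\omega-\alpha)\dd F>0.
\]

\paragraph{Part (ii).} Take a feasible mechanism. By \eqref{IR}, $0\le\Delta\le s$, so $w$ is integrable, and \eqref{eq:w} gives $w\le0$ on $\{\omega\le\alpha\}$. For a conflicting pair, \eqref{eq:w}, Lemma~\ref{lem:dual}, and \eqref{IC} give
\[
\frac{w(\theta)}{\omega(\theta)-\alpha}=s(\theta)-\frac{\Lambda(\theta)}{\tau(\theta)}\le s(\theta)-\E_\theta\,\ell(q,\theta')\le\Delta(\theta').
\]
Moreover,
\[
\Delta(\theta')\le\Delta(\theta')+\frac{\alpha\Lambda(\theta')}{\alpha-\omega(\theta')}=\frac{w(\theta')}{\omega(\theta')-\alpha}.
\]
Lemma~\ref{lem:agg} now yields $\int w\dd F\le0$.

\paragraph{Part (iii).} By Lemma~\ref{lem:dual}, there are a conflicting pair $(\theta,\theta')$, a bundle $z\in X$, and a number $s_0$ such that
\[
L(z,\theta)/\tau(\theta)<s_0<\ell(z,\theta').
\]
Let $F$ be the distribution on $\{\theta,\theta'\}$ under which $\omega$ has mean $\alpha$. Every upper set containing $x(\theta)$ contains $x(\theta')$, so $T(F)=\alpha$.

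Make a single offer: the bundle $z$ with probability $\lambda$ and $x(\theta)$ otherwise, with subsidy $\lambda s_0$. Its price, $\lambda(c\cdot z-s_0)+(1-\lambda)c\cdot x(\theta)$, is nonnegative for small $\lambda>0$. Type $\theta'$ values it at $\lambda[s_0-\ell(z,\theta')]<0$ and declines. Type $\theta$ values it at no less than $\lambda[s_0-L(z,\theta)]>0$ and accepts. By \eqref{eq:w},
\[
w(\theta)\ge\lambda\,\omega(\theta)\,[\tau(\theta)s_0-L(z,\theta)]>0=w(\theta'),
\]
so the mechanism is improving.

If all goods can be topped up and $u$ is nondecreasing, let $q$ be the coordinatewise maximum of $z$ and $x(\theta')$. Then $s_0<L(q,\theta')\le c\cdot(q-x(\theta'))\le c\cdot z$, so we may take $\lambda=1$.\qed

\subsection{Proof of Theorem~\ref{thm:two}}

By compactness, $\underline x:=\min x$ and $\underline\kappa:=\min\kappa$ are positive. We begin with the property of the quantity $A$ described in the text.

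\begin{lemma}\label{lem:ordeal}
If $x(\theta')-x(\theta)\in K$, then $\ell(z,\theta')/\kappa(\theta')\le L(z,\theta)/\kappa(\theta)$ for all $z\in[0,A]$.
\end{lemma}

\begin{proof}
Write $x=x(\theta)$ and $x'=x(\theta')$. The first-order condition for $x$ gives
\[
L(z,\theta)=a(\theta)\int_x^z[v'(x)-v'(q)]\dd q.
\]
If $x'=x$, the two loss functions are proportional, and the claim follows from $\ell\le L$. If $x'>x$, topping up is allowed, so $\ell(z,\theta')=0$ for $z\le x'$. For $z>x'$, let $f(q):=v'(x)-v'(q)$ and $\tilde f:=(f-f(x'))_+$. Then
\[
\frac{\ell(z,\theta')}{L(z,\theta)}=\frac{a(\theta')}{a(\theta)}\cdot\frac{\int_x^z\tilde f}{\int_x^zf}.
\]
On $(x,A]$, the function $f$ is positive and increasing, so $\tilde f/f$ is nondecreasing. The last fraction is an $f$-weighted average of $\tilde f/f$ over $(x,z]$, and is therefore largest at $z=A$. There the left side equals $\kappa(\theta')/\kappa(\theta)$.
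\end{proof}

Let $\mathcal C$ be the set of convex, nonincreasing, Lipschitz functions $\Psi:[0,\infty)\to[0,\infty)$ that are eventually zero. With $\Psi'$ denoting the right derivative, define
\[
W(\Psi,\theta):=(\omega(\theta)-\alpha)\Psi(\kappa(\theta))+\alpha\kappa(\theta)\Psi'(\kappa(\theta)).
\]
Each $\Psi\in\mathcal C$ determines a finite measure $\mu$ on $(0,\infty)$ with bounded support through $\mu((k,\infty))=-\Psi'(k)$. It satisfies
\begin{equation}\label{eq:rep}
\Psi(k)=\int(y-k)_+\dd\mu(y),\qquad W(\Psi,\theta)=\int r(y,\theta)\dd\mu(y).
\end{equation}

\paragraph{Sufficiency without topping up.} Suppose $R_J(y)>0$, where we may assume $J\subseteq[\underline x,A]$. For each $z\in J$, offer the quantity $A$ with probability $\eps$ and $z$ otherwise, with subsidy $\eps y$. Prices are nonnegative for small $\eps$. The best offer for type $\theta$ has value
\[
\eps(y-\kappa(\theta))-(1-\eps)\min_{z\in J}L(z,\theta).
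\]
If $x(\theta)\in J$, he accepts exactly when $\kappa(\theta)<y$, and $w(\theta)=\eps r(y,\theta)$. Otherwise he declines for small $\eps$. By dominated convergence, $\eps^{-1}\int w\dd F\to R_J(y)>0$.

\paragraph{Sufficiency with topping up.} Suppose $V_1(y)>0$, and write $J_j:=[z_j,z_{j+1})$. For any function $g$, the number $\co g(y)$ is the supremum of $\E g(Y)$ over finitely supported $Y\ge0$ with mean $y$. Choosing nearly optimal $Y$ at each step of \eqref{eq:rec}, we obtain a finitely supported nonnegative martingale $Y_1,\dots,Y_m$ with
\[
\sum\nolimits_j\E R_{J_j}(Y_j)>0.
\]
Let $\Psi_j(k):=\E(Y_j-k)_+$. Jensen's inequality gives $\Psi_1\le\dots\le\Psi_m$. Each $\Psi_j$ is the maximum of its finitely many affine pieces $k\mapsto s-kd$, where $s\ge0$ and $d\in[0,1]$.

For each $j$ and each nonzero piece of $\Psi_j$, offer the quantity $A$ with probability $\eps d$ and $\tilde z_j:=\max\{z_j,\underline x\}$ otherwise, with subsidy $\eps s$. The zero piece corresponds to declining. Prices are nonnegative for small $\eps$. The value of this offer to type $\theta$ is
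\[
\eps(s-\kappa(\theta)d)-(1-\eps d)\,\ell(\tilde z_j,\theta),
\]
where $\ell(\tilde z_j,\theta)$ is zero if $x(\theta)\ge z_j$ and positive otherwise.

Fix $\theta$ and let $\eps$ be small. If $x(\theta)<z_1$, he declines. If $x(\theta)\in J_j$, offers with index above $j$ have negative value, so $\Delta(\theta)=\eps\Psi_j(\kappa(\theta))$. One optimal choice is the piece of $\Psi_j$ that is active just to the right of $\kappa(\theta)$. Since ties go to the smallest subsidy,
\[
w(\theta)\ge\eps W(\Psi_j,\theta)=\eps\,\E r(Y_j,\theta).
\]
As $w/\eps$ is uniformly bounded, Fatou's lemma gives
\[
\liminf_{\eps\to0}\frac1\eps\int w\dd F\ge\sum\nolimits_j\E R_{J_j}(Y_j)>0.
\]

\paragraph{Necessity: a common reduction.} Take a feasible mechanism in either regime, and let $d(\theta):=\Lambda(\theta)/\kappa(\theta)$. By \eqref{IR} and \eqref{LS}, $0\le\Lambda\le s\le cA$, so $d$ is bounded. For $z\in[0,A)$ and $k\ge0$, define
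\[
\Phi_z(k):=\sup\big(\{0\}\cup\{s(\theta)-k\,d(\theta):z-x(\theta)\in K\}\big).
\]
These functions are convex, nonincreasing, uniformly bounded, and uniformly Lipschitz in $k$. By \eqref{IC}, \eqref{IR}, and Lemma~\ref{lem:ordeal}, $\Delta(\theta)\ge\Phi_{x(\theta)}(\kappa(\theta))$. Type $\theta$'s own term in the supremum equals $\Delta(\theta)$ at $k=\kappa(\theta)$. Hence, for $\delta\in(0,1)$,
\begin{equation}\label{eq:touch}
\Phi_{x(\theta)}(\kappa(\theta))=\Delta(\theta),\qquad\Phi_{x(\theta)}(\kappa(\theta)+\delta)\ge\Delta(\theta)-\delta\,d(\theta).
\end{equation}
Let $\Phi^\delta_z(k):=(\Phi_z(k+\delta)-\delta k)_+$, which belongs to $\mathcal C$.

\begin{lemma}\label{lem:approx}
There is a constant $M$ such that, for every $\theta$, every $\delta\in(0,1)$, and every sequence $(\zeta_p)$ in $[0,A)$ with $\Phi_{\zeta_p}\to\Phi_{x(\theta)}$ pointwise,
\[
\liminf_{p\to\infty}W(\Phi^\delta_{\zeta_p},\theta)\ge w(\theta)-M\delta.
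\]
\end{lemma}

\begin{proof}
We suppress $\theta$. By \eqref{eq:touch}, $\Phi^\delta_{\zeta_p}(\kappa)$ converges to a number in $[\Delta-\delta(d+\kappa),\Delta]$. By convexity,
\[
-(\Phi^\delta_{\zeta_p})'(\kappa)\le\delta-\Phi_{\zeta_p}'(\kappa+\delta)\le\delta+\frac{\Phi_{\zeta_p}(\kappa)-\Phi_{\zeta_p}(\kappa+\delta)}{\delta},
\]
and by \eqref{eq:touch} the limit of the right side is at most $\delta+d$. The claim follows because $w=(\omega-\alpha)\Delta-\alpha\kappa d$ and $\omega,\kappa,d$ are bounded.
\end{proof}

\paragraph{Necessity without topping up.} Suppose $R_J(y)\le0$ for all closed intervals $J$ and all $y$. For fixed $y$, the finite signed measure $J\mapsto R_J(y)$ is then nonpositive on all Borel sets. Let $F_z$ be a regular conditional distribution of $\theta$ given $x(\theta)=z$. For almost every $z$, we have $\int r(y,\theta)\dd F_z\le0$ for all rational $y\ge0$. This extends to all $y\ge0$ because $r$ is left-continuous and locally bounded in $y$. For such $z$, Lemma~\ref{lem:approx} with a constant sequence and \eqref{eq:rep} give
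\[
\int w\dd F_z\le M\delta+\int W(\Phi^\delta_z,\theta)\dd F_z\le M\delta.
\]
Letting $\delta\to0$ and integrating over $z$ yields $\int w\dd F\le0$.

\paragraph{Necessity with topping up.} Suppose $V_1\le0$ for every choice of cutoffs. We first claim that, for any cutoffs and any $\Psi_1\le\dots\le\Psi_m$ in $\mathcal C$,
\begin{equation}\label{eq:step}
\sum_{j=1}^m\int_{\{x\in J_j\}}W(\Psi_j,\theta)\dd F\le0.
\end{equation}
Each tail $z_j<\dots<z_{m+1}$ is itself a choice of cutoffs, so every $V_j\le0$. Since each $R_J$ vanishes on $[0,\underline\kappa]$, backward induction shows that $V_j$ vanishes there too. By concavity, $V_j(y)=-\int(y-k)_+\dd\nu_j(k)$ for a nonnegative, locally finite measure $\nu_j$. Let $\mu_j$ represent $\Psi_j$ as in \eqref{eq:rep}. For $j<m$, Tonelli's theorem gives
\[
\int V_{j+1}\dd\mu_j=-\int\Psi_j\dd\nu_{j+1}\ge-\int\Psi_{j+1}\dd\nu_{j+1}=\int V_{j+1}\dd\mu_{j+1}.
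\]
By \eqref{eq:rep} and \eqref{eq:rec}, the left side of \eqref{eq:step} is therefore
\[
\sum_j\int R_{J_j}\dd\mu_j\le\sum_j\int(V_j-V_{j+1})\dd\mu_j\le\int V_1\dd\mu_1\le0,
\]
which proves the claim.

With topping up, $\Phi_z(k)$ is nondecreasing in $z$. Let $Z$ be a countable dense subset of $[0,A)$ that contains $0$ and all discontinuity points of $z\mapsto\Phi_z(k)$ for rational $k$. Take finite sets $Z_p\uparrow Z$ containing $0$, and let $\zeta_p(z):=\max\{\zeta\in Z_p:\zeta\le z\}$. If $z\in Z$, then $\zeta_p(z)=z$ for large $p$. Otherwise $\zeta_p(z)\uparrow z$, so $\Phi_{\zeta_p(z)}(k)\to\Phi_z(k)$ for rational $k$, and hence for all $k$ by the uniform Lipschitz bound.

Apply \eqref{eq:step} with cutoffs $Z_p\cup\{A\}$ and $\Psi_j=\Phi^\delta_{z_j}$ to obtain
\[
\int W\big(\Phi^\delta_{\zeta_p(x(\theta))},\theta\big)\dd F(\theta)\le0.
\]
The integrands are uniformly bounded, so Fatou's lemma and Lemma~\ref{lem:approx} give $\int w\dd F\le M\delta$. Letting $\delta\to0$ completes the proof.\qed

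\subsection{Proof of Theorem~\ref{thm:income}}

For a feasible mechanism, let $s:=c\cdot q-t$ and $w:=U(q,t,\theta)-\bar U(0,\theta)-\alpha s$. The concave function $\bar U(\cdot,\theta)$ lies above the differentiable function $s\mapsto U(x(\theta),c\cdot x(\theta)-s,\theta)$ and touches it at zero. Its only supergradient at zero is therefore $\omega(\theta)$. Hence
\[
0\le U(q,t,\theta)-\bar U(0,\theta)\le\bar U(s,\theta)-\bar U(0,\theta)\le\omega(\theta)s.
\]
Since $\bar U$ is strictly increasing in $s$, we obtain
\begin{equation}\label{eq:inc}
s\ge0,\qquad-\alpha s\le w\le(\omega-\alpha)s.
\end{equation}
Payments are nonnegative and $X$ is compact, so $s$ and $w$ are bounded.

\paragraph{Part (i).} Use the menu from the proof of Theorem~\ref{thm:main}\emph{(i)}, which is feasible for the same reasons. A type with $x(\theta)\in B$ can buy $x(\theta)$ with subsidy $\eps$, so $w(\theta)\ge\eps(\omega(\theta)-\alpha)+o(\eps)$. A type with $x(\theta)\notin B$ has $\max_{q\in B\cap X}U(q,c\cdot q,\theta)<\bar U(0,\theta)$, so he declines for small $\eps$. Since $w/\eps\ge-\alpha$, Fatou's lemma shows that the menu is improving for small $\eps$.

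\paragraph{Part (ii).} The condition is necessary by the definition of exactness. Suppose it holds. Take a feasible mechanism and a conflicting pair, and note that feasibility does not depend on the distribution. The distribution on the pair with mean weight $\alpha$ has $T=\alpha$, so the mechanism is not improving for it:
\[
(\alpha-\omega(\theta'))\,w(\theta)+(\omega(\theta)-\alpha)\,w(\theta')\le0.
\]
This is \eqref{eq:pair}. By \eqref{eq:inc} and Lemma~\ref{lem:agg}, $\int w\dd F\le0$ whenever $T(F)\le\alpha$.

\paragraph{Part (iii).} It suffices to verify \eqref{eq:pair}. In the first case there are no conflicting pairs. In the second, a conflicting pair has $\theta'>\theta$. If $q(\theta)>q(\theta')$, then incentive compatibility for $\theta$ and strict single crossing would make $\theta'$ strictly prefer the assignment of $\theta$. Thus $q(\theta')\ge q(\theta)$. Type $\theta'$ can then obtain $q(\theta')$ for the payment $cq(\theta')-s(\theta)$ by reporting $\theta$ and topping up, so $s(\theta')\ge s(\theta)$. By \eqref{eq:inc},
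\[
\frac{w(\theta)}{\omega(\theta)-\alpha}\le s(\theta)\le s(\theta')\le\frac{w(\theta')}{\omega(\theta')-\alpha},
\]
as required.\qed

\section{Additional Proofs}

By Theorem~\ref{thm:main}, each corollary amounts to checking \eqref{NS}, or equivalently \eqref{eq:primal} with $\tau=\tau(\theta)$ for each conflicting pair $(\theta,\theta')$.

\subsection{Proof of Corollary~\ref{cor:sep}}

In case \emph{(i)} there are no conflicting pairs. In case \emph{(ii)}, the first-order conditions $\theta_iv_i'(x_i)=c_i$ show that a conflicting pair has $\theta_i'\ge\theta_i$ for $i\in I$ and $\theta_i'=\theta_i$ for $i\notin I$. Both $L$ and $\ell$ are sums over goods of terms $L_i$ and $\ell_i$. For $i\notin I$, $\ell_i(z_i,\theta_i')=L_i(z_i,\theta_i)$. For $i\in I$,
\[
\ell_i(z_i,\theta_i')=\int_0^{z_i}(c_i-\theta_i'v_i'(q))_+\dd q\le\int_0^{z_i}(c_i-\theta_iv_i'(q))_+\dd q\le L_i(z_i,\theta_i).
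\]
Hence \eqref{eq:primal} holds for every $\tau\le1$.\qed

\subsection{Proof of Corollary~\ref{cor:curv}}

Since laissez-faire bundles are interior, every type satisfies
\[
\tfrac h2|q-x(\theta)|^2\le L(q,\theta)\le\tfrac H2|q-x(\theta)|^2.
\]
Given a conflicting pair and $z\in X$, let $q_i:=\max\{z_i,x_i(\theta')\}$ for $i\in I$ and $q_i:=z_i$ otherwise. Then $q\in X$, $q-z\in K$, and $|q_i-x_i(\theta')|\le|z_i-x_i(\theta)|$ for all $i$. Thus $\ell(z,\theta')\le(H/h)L(z,\theta)$. The assumed bound gives $\tau(\theta)\le h/H$, so \eqref{eq:primal} holds.

For sharpness, suppose $(H-h)\bar\omega>H\alpha$ and fix an interior bundle $x_0$. Take two types $\theta,\theta'$ with utilities $c\cdot q-\frac h2|q-x_0|^2$ and $c\cdot q-\frac H2|q-x_0|^2$ and weights $\bar\omega$ and $0$. They form a conflicting pair with $\tau(\theta)>h/H$. Any $z\in X$ that exceeds $x_0$ in every coordinate has $\ell(z,\theta')=(H/h)L(z,\theta)>0$, which violates \eqref{eq:primal}.\qed

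\subsection{Proof of Corollary~\ref{cor:CES}}

Write $\sigma_i=c_i\pi_i$ with $\pi\ge0$. If some $\pi_i\ge1$, then $G(\sigma,\theta')=+\infty$ and there is nothing to check, so let $\pi\in[0,1)^n$. Let $e_i:=c_ix_i(\theta)$ denote laissez-faire expenditures, and set $\bar e:=\sum_ie_i$ and $\gamma:=(\eta-1)/(\xi-1)$.

Under \eqref{eq:CES}, consumer surplus equals expenditure divided by $\eta-1$. Expenditure is proportional to $P^{1-\eta}$, where the price index relative to laissez-faire satisfies $P^{1-\xi}=\sum_i(e_i/\bar e)(1-\pi_i)^{1-\xi}$. Therefore
\begin{equation}\label{eq:G}
G(\sigma,\theta)=\frac{\bar e}{\eta-1}\left[\Big(\sum\nolimits_i\frac{e_i}{\bar e}(1-\pi_i)^{1-\xi}\Big)^{\gamma}-1\right].
\end{equation}
For a conflicting pair, the expenditures $e'$ of type $\theta'$ satisfy $e'\ge e$.

\paragraph{Substitutes.} If $\gamma\le1$, the right side of \eqref{eq:G} is concave, homogeneous of degree one, and nonnegative in $e$. It is thus superadditive and nondecreasing in $e$. Since $G(\cdot,\theta)$ is convex and vanishes at zero, $G(\tau\sigma,\theta)\le\tau G(\sigma,\theta)\le\tau G(\sigma,\theta')$.

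\paragraph{Complements.} If $\gamma>1$, let $\phi_\zeta(p):=\int_0^p(1-y)^{-\zeta}\dd y$. Applying $y^\gamma-1\ge\gamma(y-1)$ and Jensen's inequality to \eqref{eq:G} gives, for every type,
\[
\sum\nolimits_ie_i\phi_\xi(\pi_i)\le G(\sigma,\theta)\le\sum\nolimits_ie_i\phi_\eta(\pi_i).
\]
The assumed bound gives $\tau\eta\le\xi$. Since $1-\tau y\ge(1-y)^\tau$ on $[0,1)$,
\[
\phi_\eta(\tau p)=\tau\int_0^p(1-\tau y)^{-\eta}\dd y\le\tau\phi_{\tau\eta}(p)\le\tau\phi_\xi(p).
\]
Hence $G(\tau\sigma,\theta)\le\tau\sum_ie_i\phi_\xi(\pi_i)\le\tau\sum_ie_i'\phi_\xi(\pi_i)\le\tau G(\sigma,\theta')$.

\paragraph{Sharpness.} Suppose $(\eta-\xi)\bar\omega>\eta\alpha$, so that $\tau:=1-\alpha/\bar\omega$ satisfies $\tau\eta>\xi$. Because
\[
\phi_\eta(\tau p)-\tau\phi_\xi(p)=\tfrac12\tau(\tau\eta-\xi)p^2+O(p^3),
\]
we can fix $p\in(0,1)$ at which this difference is positive. Let $\pi:=(p,0,\dots,0)$.

Every strictly positive bundle $x$ is the laissez-faire bundle of some type: take $\theta_i$ proportional to $c_ix_i^{1-\rho}$ and choose the scale to satisfy the first-order conditions. We may therefore choose types $\theta,\theta'$ with expenditures $e=(1,\delta,\dots,\delta)$ and $e'=(1,1/\delta,\dots,1/\delta)$, where $\delta\in(0,1)$, and give them weights $\bar\omega$ and $0$. They form a conflicting pair. As $\delta\to0$, \eqref{eq:G} gives $G(\tau\sigma,\theta)\to\phi_\eta(\tau p)$ and $G(\sigma,\theta')\to\phi_\xi(p)$. Thus \eqref{NS} fails for small $\delta$.\qed

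\end{document}
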